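# A Sharp Threshold for Robust Failure of Learning in Risk-Sensitive Mean-Field Games with Hidden Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a class of discrete-time partially observed mean-field games with a discounted exponential criterion. Each agent has a constant hidden type with $n$ possible values and pays a quadratic cost for forecasting it. The agent receives private signals with $k$ possible values, whose law has full support and depends on the type and on the mean-field term. We ask whether the population can prevent its members from ever learning their types, in a way that survives all small perturbations of the signal law. Perturbations are Lipschitz in the mean-field term and may contain a geometrically decaying transient. We prove that a smooth game with this property exists if and only if $n\ge 2k-2$, for every risk factor $\lambda\ge0$ and every discount factor in $(0,1)$. For risk-neutral agents, the same threshold holds without transients. For risk-averse agents whose baseline costs are well separated, it is also the threshold at which risk sensitivity can robustly outlast discounting.

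**Keywords.** Mean field games · partial observation · risk-sensitive cost · confounded learning.

## 1 Introduction

Mean-field game theory [7, 10] replaces a large population of weakly coupled agents by one generic agent who faces a deterministic flow of distributions. In equilibrium, the optimal response of this agent reproduces the flow. Saldi, Başar and Raginsky [14] developed the theory in discrete time for agents who observe their own states through noise and who minimize the expected exponential of a discounted cost. They proved that finite-horizon equilibria exist and, under further assumptions, yield approximate Nash equilibria. They treated the infinite horizon by truncation, which leaves open how the agents behave at late times.

In this paper, we ask whether such agents eventually learn a persistent hidden component of their state. The question matters particularly under the exponential criterion. The effective risk factor at time $t$ is $\lambda\beta^t$, and in finite fully observed control problems an optimal policy is ultimately risk-neutral [1, 8]. Under partial observation, however, past costs tilt the belief on which the agent acts [2]. If the hidden component is never learned, this tilt can influence decisions forever.

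Suppose that the hidden component is a constant type with $n$ values and that signals have $k$ values. A signal is uninformative only if $(n-1)(k-1)$ equations hold. Without mean-field coupling, an arbitrarily small change in the signal law therefore restores learning. With coupling, learning moves the mean-field term, which in turn changes the signal law. We show that this feedback can robustly drive all the equations to equality, fast enough that the total information is finite. Within the class of games defined in Section 2, a robust failure of learning is possible exactly when
$$n\ge 2k-2 .$$
The number comes from comparing dimensions. To leading order, a weak signal moves the distribution of private beliefs only through a symmetric information matrix, which has $n(n-1)/2$ entries. This matches the number of equations when $n=2k-2$. The comparison proves neither direction. Higher-order effects have to be controlled below the threshold, and for $k\ge3$ our construction at the threshold requires an oscillating population.

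The closest earlier work concerns *confounded learning*. McLennan [11] showed that a monopolist's belief can converge to a point at which the chosen price reveals nothing; see also [6]. Smith and Sørensen [16] found a similar outcome in social learning, and its fragility is examined in [18]. The mechanism in our case $n=k=2$ is a mean-field analogue of theirs. In those models the variable being steered is a single belief. It has only $n-1$ degrees of freedom, which suffices for the equations above only if $k=2$. Our result gives robust confounding for every signal alphabet, together with the least number of types for which it occurs.

Bayesian learning in mean-field games is studied by Shmaya and Ziliotto [15]. Conditions under which a filter corrects a wrong prior are given in [5, 17]. These conditions concern a given observation channel, whereas our channel is determined by the equilibrium. Two ideas in our proofs come from control theory: stabilizing a poorly observable system by oscillation, as in [3, 4], and escaping in a direction unavailable to a pursuer, as in [13].

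Section 2 describes the model and Section 3 states the results. Section 4 analyzes the problem of a generic agent. The two directions of the threshold are proved in Sections 5 and 6. Section 7 discusses the smallest cases, and Section 8 concludes. The Appendix contains the finite-dimensional construction used in Section 5.

**Notation.** We write $\mathcal P(\mathsf E)$ for the probability measures on $\mathsf E$, $e_i$ for unit vectors, and $|\cdot|$ for the Euclidean norm of vectors and matrices. $\mathrm{Sym}(a)$ is the space of symmetric $a\times a$ matrices. The letters $c,C$ denote positive constants that may change from line to line. The relation $f\asymp g$ means $cg\le f\le Cg$.

## 2 Game Model

### 2.1 Dynamics and Cost

Fix $n,k\ge2$, and let $\Theta=\{1,\dots,n\}$, $\mathsf Y=\{1,\dots,k\}$ and $\mathsf A=\mathcal P(\Theta)\subset\mathbb R^n$. Fix also
$$\lambda\ge0,\qquad \beta\in(0,1),\qquad r\in(\sqrt\beta,1),\qquad h:\Theta\to[0,\infty).$$
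Let $\Gamma$ be the set of stochastic matrices $\gamma(y|i)$, $i\in\Theta$, $y\in\mathsf Y$, with positive entries. A *signal kernel* is a continuous map
$$g:[0,1]\times\mathcal P(\Theta\times\mathsf A)\to\Gamma ,$$
where measures carry the weak topology. By compactness, its entries are bounded away from zero.

The state of a generic agent is $s(t)=(\theta,x(t),y(t),z(t))$. The type $\theta$ is uniform on $\Theta$ and never changes. Initially $x(0)$ is the uniform vector, $y(0)=1$ and $z(0)=1$. Given the action $u(t)\in\mathsf A$ and the mean-field term $\nu_t\in\mathcal P(\Theta\times\mathsf A)$, the state evolves by
$$x(t+1)=u(t),\qquad y(t+1)\sim g(z(t),\nu_t)(\,\cdot\,|\theta),\qquad z(t+1)=rz(t).$$
Thus $x$ records the last action, and $z(t)=r^t$ allows for a transient. The agent observes the signals $y(t)$. As in [14], costs are not observed. A policy selects $u(t)$, possibly at random, from the signals received so far and the past actions.

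The one-stage cost and the accumulated cost of type $i$ are
$$m(i,u)=h(i)+|u-e_i|^2,\qquad K_t(i)=\sum_{j<t}\beta^jm(i,u(j)).$$
The agent minimizes $E[e^{\lambda K_\infty(\theta)}]$ if $\lambda>0$, and $E[K_\infty(\theta)]$ if $\lambda=0$. For $\lambda>0$ this is an infinite-horizon instance of the model in [14], and it satisfies Assumption 1 there.

**Definition 1.** A policy and a flow $(\nu_t)_{t\ge0}$ form a *mean-field equilibrium* if the policy is optimal against the flow and $\nu_t$ is the resulting law of $(\theta,x(t))$ for every $t$.

### 2.2 Smooth Kernels and Their Perturbations

Let $C^2$ be the space of functions on $\Theta\times\mathsf A$ that are twice continuously differentiable in the second variable. The distance
$$\|\nu-\nu'\|_*=\sup\Big\{\int\varphi\,d(\nu-\nu'):\ \|\varphi\|_{C^2}\le1\Big\}$$
metrizes weak convergence.

**Definition 2.** A signal kernel $g$ is *smooth* if it does not depend on $z$ and there is a continuous map $\nu\mapsto g'(\nu)$, with entries in $C^2$, such that
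$$g(\nu')-g(\nu)=\int_0^1\!\!\int g'\big((1-s)\nu+s\nu'\big)\,d(\nu'-\nu)\,ds .$$
An *$\varepsilon$-perturbation* of $g$ is a signal kernel $g+f$ with
$$|f|\le\varepsilon,\qquad |f(z,\nu)-f(z',\nu')|\le\varepsilon\big(|z-z'|+\|\nu-\nu'\|_*\big).$$

## 3 Mean-Field Equilibria and Main Results

Given a flow, put $\gamma_t=g(r^t,\nu_t)$. Let $p_t$ be the posterior law of $\theta$ given $y(1),\dots,y(t)$, and let $p_\infty$ be its almost sure limit. Define
$$I_{ij}=\sum_{t\ge0}|\gamma_t(\cdot|i)-\gamma_t(\cdot|j)|^2 .$$
The relation $I_{ij}<\infty$ is an equivalence relation on $\Theta$. We call its classes the *confounded classes*, and we call an equilibrium *revealing* if they are all singletons.

A risk-neutral agent plays $u(t)=p_t$. The excess expected cost from time $t$ onward, relative to such an agent, is
$$R_t=\sum_{j\ge t}\beta^{j-t}E|u(j)-p_j|^2 .$$

**Proposition 1.** *Every signal kernel admits an equilibrium, and it is unique if $\lambda=0$. In every equilibrium:*

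*(a) The support of $p_\infty$ is almost surely the confounded class of $\theta$.*

*(b) If the equilibrium is revealing, then $R_t\to0$.*

*(c) If it is not revealing, $\lambda>0$, and $|h(i)-h(j)|>2$ for all $i\ne j$, then $\lim_tR_t>0$.*

**Definition 3.** A smooth kernel is *robustly confounded* if, for some $\varepsilon>0$, none of its $\varepsilon$-perturbations has a revealing equilibrium.

Our main result is the following.

**Theorem 1.** *For every choice of $\lambda,\beta,r,h$ as in Section 2, a robustly confounded smooth kernel exists if and only if $n\ge2k-2$.*

It follows from two more precise statements.

**Theorem 2.** *Let $n\ge2k-2$. There are a smooth kernel, affine in $\nu$, and an $\varepsilon>0$ such that every equilibrium of every $\varepsilon$-perturbation satisfies*
$$\max_{i,j}|\gamma_t(\cdot|i)-\gamma_t(\cdot|j)|\asymp 1/t\qquad\text{for large }t.$$
*In particular, all types lie in one confounded class.*

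**Theorem 3.** *Let $n,k\ge2$, let $g$ be smooth, and let $\varepsilon>0$. Some $\varepsilon$-perturbation of $g$ has an equilibrium whose confounded classes have sizes $n_1,\dots,n_q$ with*
$$\sum_{l=1}^q(n_l-1)(n_l-2k+2)\ge0. \tag{1}$$
*If $\lambda=0$, the perturbation can be chosen independent of $z$.*

If $n<2k-2$, then (1) forces every $n_l$ to equal $1$. Hence Theorems 2 and 3 imply Theorem 1. Together with Proposition 1, they also give the following.

**Corollary 1.** *Let $\lambda>0$ and $|h(i)-h(j)|>2$ for $i\neq j$. There is a smooth kernel such that $\lim_tR_t>0$ in every equilibrium of every sufficiently small perturbation if and only if $n\ge2k-2$.*

**Remark 1.** For $\lambda>0$, Theorem 3 provides one equilibrium of the perturbed game and says nothing about the others. Its proof uses the transient to absorb the dependence of present actions on future signal laws. We do not know whether the transient can be avoided in that case. For every $\lambda$, the perturbation we construct is Lipschitz but need not be smooth.

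The proofs proceed as follows. (i) Optimal actions follow Bayes' rule up to geometrically small errors. (ii) Near an uninformative signal, the equilibrium therefore follows a quadratic system $\dot d=H(dd^\top)$ with $H$ linear. (iii) If $n\ge2k-2$, we design $H$ so that an open set of trajectories converges to zero. (iv) If a partition of the types violates (1), there is a direction in which learning cannot move the signal to first order, and we perturb in that direction.

## 4 The Problem of a Generic Agent

In this section, $\boldsymbol\gamma=(\gamma_t)$ is any sequence in $\Gamma$ with entries at least $c_0>0$, and $y(t+1)\sim\gamma_t(\cdot|\theta)$. Constants depend on $\boldsymbol\gamma$ only through $c_0$. Let $\mathcal F_t=\sigma(y(1),\dots,y(t))$.

For $p\in\mathsf A$ and $K\in\mathbb R^n$, let $p\star K\in\mathsf A$ be proportional to $(p(i)e^{\lambda K(i)})_i$. This is Lipschitz in $K$, uniformly in $p$.

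**Lemma 1.** *There is a unique optimal policy. It is deterministic, and its actions depend continuously on $\boldsymbol\gamma$ in the product topology. Moreover:*

*(a) $|u(t)-p_t\star K_t|\le C\beta^t$. Hence $u(t)\to p_\infty\star K_\infty$ almost surely.*

*(b) If $\gamma_j=\gamma_j'$ for $j<T$, then the two optimal policies satisfy*
$$E|K_t-K_t'|+E|u(t)-u'(t)|\le C\beta^{T/2}\qquad(t\le T).$$

*(c) If all rows of all $\gamma_t$ are uniform, then $u(t)$ is a constant $u^\circ$ with positive entries.*

*Proof.* For $\lambda=0$ we have $u(t)=p_t$, and everything is immediate. Let $\lambda>0$.

Deterministic policies form a countable product of simplices, and the criterion is jointly continuous in the policy and $\boldsymbol\gamma$. The signals do not depend on the agent's own actions, and every finite signal history has positive probability. So the criterion is strictly convex, and by Jensen's inequality randomization is strictly suboptimal. This gives existence, uniqueness and continuity.

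Let $\tilde u$ denote the right side of
$$u(t)=\frac{E[e_\theta\, e^{\lambda K_\infty(\theta)}\mid\mathcal F_t]}{E[e^{\lambda K_\infty(\theta)}\mid\mathcal F_t]}. \tag{2}$$
The derivative of the criterion when $u(t)$ moves toward $\tilde u$ is $-2\lambda\beta^tE[e^{\lambda K_\infty(\theta)}|u(t)-\tilde u|^2]$. Optimality therefore proves (2). Since $|K_\infty-K_t|\le C\beta^t$, part (a) follows.

For (b), the truncated criterion $E[e^{\lambda K_{T+1}(\theta)}]$ is the same for both sequences, and both policies minimize it to within $C\beta^T$. Its value at their midpoint is below the average of the two values by at least $\frac\lambda4\sum_{j\le T}\beta^jE|u(j)-u'(j)|^2$. This sum is thus $O(\beta^T)$. By Cauchy–Schwarz, $E|K_t-K'_t|\le C\beta^{T/2}$ for $t\le T+1$. Replacing $K_\infty$ by $K_{T+1}$ in (2), at a cost $O(\beta^T)$, gives the bound on the actions.

In (c) the signals are independent of $\theta$. By Jensen's inequality, the constant action $(1-\beta)\sum_t\beta^tE[u(t)]$ is at least as good as the policy $u$. Uniqueness and (2) finish the proof. ∎

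Let $\nu_t(\boldsymbol\gamma)$ be the law of $(\theta,x(t))$ under the optimal policy. Equilibria correspond exactly to sequences satisfying
$$\gamma_t=g(r^t,\nu_t(\boldsymbol\gamma)),\qquad t\ge0. \tag{3}$$

*Proof of Proposition 1.* For small $c_0$, the right side of (3) defines a continuous self-map of the compact convex set of sequences with entries at least $c_0$. The Schauder–Tychonoff theorem gives a solution. If $\lambda=0$, then $\nu_t$ depends only on $\gamma_0,\dots,\gamma_{t-2}$, so (3) is a recursion and the solution is unique.

By Kakutani's theorem [9], two product measures with equivalent factors are equivalent if the squared Hellinger distances of the factors are summable, and singular otherwise. The signal laws of types $i$ and $j$ are therefore equivalent if $I_{ij}<\infty$ and singular otherwise. This proves (a).

By Lemma 1(a),
$$R_t\to(1-\beta)^{-1}E|p_\infty\star K_\infty-p_\infty|^2 ,$$
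which gives (b). Under the hypotheses of (c), the numbers $K_\infty(i)$ are distinct, because $0\le|u-e_i|^2\le2$. Then $p\star K_\infty\ne p$ unless $p$ is a point mass, and (c) follows from (a). ∎

We next expand one Bayesian update. Fix $\Theta'\subset\Theta$ and a reference type $o\in\Theta'$. The *information matrix* of $\gamma\in\Gamma$ on $\Theta'$ is
$$S(\gamma)_{jj'}=\sum_y\frac{(\gamma(y|j)-\gamma(y|o))(\gamma(y|j')-\gamma(y|o))}{\gamma(y|o)},\qquad j,j'\in\Theta'\setminus\{o\}.$$

**Lemma 2.** *Let $\gamma$ have entries at least $c_0$, let $p\in\mathsf A$ be supported in $\Theta'$, and let $i\in\Theta'$. Draw $y\sim\gamma(\cdot|i)$, and let $p^+(j)\propto p(j)\gamma(y|j)$.*

*(a) For $\varphi\in C^2(\mathsf A)$, we have $|E\varphi(p^+)-\varphi(p)|\le C\|\varphi\|_{C^2}\operatorname{tr}S(\gamma)$ and*
$$E\varphi(p^+)-\varphi(p)=\langle\mathcal G_i\varphi(p),S(\gamma)\rangle+o(\operatorname{tr}S(\gamma)).$$
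*Here $\mathcal G_i$ is a bounded linear map, independent of $\gamma$, into the continuous matrix-valued functions of $p$. The remainder is uniform in $p$ and over compact sets of $\varphi$.*

*(b) $E p^+(i)-p(i)\ge p(i)\,|\gamma(\cdot|i)-\bar\gamma|^2$, where $\bar\gamma=\sum_jp(j)\gamma(\cdot|j)$.*

*Proof.* Put $v_j(y)=\gamma(y|j)/\gamma(y|o)-1$, so that $v_o=0$. Under $\gamma(\cdot|o)$, the vector $v=(v_j)_{j\in\Theta'\setminus\{o\}}$ has mean zero and covariance $S(\gamma)$. Also, $E\varphi(p^+)$ is the mean under $\gamma(\cdot|o)$ of
$$\Phi(v)=(1+v_i)\,\varphi\Big(\Big(\frac{p(j)(1+v_j)}{\sum_{j'}p(j')(1+v_{j'})}\Big)_j\Big).$$
Since $c_0\le1+v_j\le1/c_0$, Taylor's formula gives (a) with $\mathcal G_i\varphi(p)=\frac12D^2\Phi(0)$.

In (b), the left side equals $p(i)\sum_y(\gamma(y|i)-\bar\gamma(y))^2/\bar\gamma(y)$. ∎

Define the average weight that agents put on their true types,
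$$L(\nu)=\int x(\theta)\,\nu(d\theta,dx)\in[0,1].$$
By Lemma 1(a), $u(t+1)$ is within $C\beta^t$ of the Bayesian update of $u(t)$. Lemma 2 with $\Theta'=\Theta$ therefore gives, for $\nu_t=\nu_t(\boldsymbol\gamma)$,
$$\|\nu_{t+2}-\nu_{t+1}\|_*\le C\big(\operatorname{tr}S(\gamma_t)+\beta^t\big),\qquad L(\nu_{t+2})-L(\nu_{t+1})\ge-C\beta^t. \tag{4}$$

## 5 Proof of Theorem 2

Put $a=n-1$ and $b=k-1$, so that $a\ge2b-1$. We use two finite-dimensional facts, both proved in the Appendix.

**Proposition 2.** *If $a\ge2b-1$, there are a linear map $H:\mathrm{Sym}(a)\to\mathbb R^{a\times b}$, a linear functional $\ell$ on $\mathbb R^{a\times b}$, and $\eta>0$ such that $Q(d)=H(dd^\top)$ has the following properties.*

*(a) $\ell(Q(d))=-\eta|d|^2$.*

*(b) On the hyperplane $\{\ell=1\}$, consider the vector field $F(\xi)=Q(\xi)-\ell(Q(\xi))\xi$. For some $T_*>0$, its time-$T_*$ flow maps a nonempty compact set $\mathsf D$ into the interior of $\mathsf D$ relative to the hyperplane.*

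The field $F$ describes the direction of a solution of $\dot d=Q(d)$, while (a) makes its size decrease. The next lemma says that this behavior survives discretization and small errors. Fix $\xi^\circ$ in the interior of $\mathsf D$.

**Lemma 3.** *There is $\delta>0$ with the following property. Let $0<\rho\le\delta$, and let $(X_t)_{t\ge0}\subset\mathbb R^{a\times b}$ satisfy $|X_t-\rho\xi^\circ|\le\delta\rho$ for $t=0,1$. Suppose that*
$$|X_{t+2}-X_{t+1}-Q(X_t)|\le\delta|X_t|^2+\delta\rho r^t\quad\text{whenever}\quad\sum_{j\le t}|X_j|^2\le5\rho/\eta. \tag{5}$$
*Then $|X_t|\asymp1/t$ for large $t$.*

**The kernel.** Choose $\psi_1,\dots,\psi_k\in\mathbb R^b$ with $\sum_y\psi_y=0$ and $\frac1k\sum_y\psi_y\psi_y^\top=I$. For $\gamma\in\Gamma$, define the rows of $d(\gamma)\in\mathbb R^{a\times b}$ by
$$\gamma(y|j)-\gamma(y|n)=\tfrac1k\langle d(\gamma)_j,\psi_y\rangle,\qquad j\le a .$$
Take $\Theta'=\Theta$ and $o=n$. If row $n$ of $\gamma$ is within a small $\varepsilon$ of uniform, then
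$$S(\gamma)=d(\gamma)d(\gamma)^\top+O(\varepsilon|d(\gamma)|^2). \tag{6}$$

Let $\nu^\circ$ be the law of $(\theta,u^\circ)$, with $u^\circ$ from Lemma 1(c). For $j,j'\le a$, choose smooth functions $\varphi_{jj'}=\varphi_{j'j}$ on $\mathsf A$ that coincide near $u^\circ$ with
$$\frac{u(j)u(j')}{u(n)^2}\cdot\frac{u^\circ(n)^2}{u^\circ(j)u^\circ(j')} .$$
For $\varphi=\varphi_{jj'}$, $i=n$ and $p=u^\circ$, the function $\Phi$ in the proof of Lemma 2 is $(1+v_j)(1+v_{j'})$ near $v=0$. Hence
$$\langle\mathcal G_n\varphi_{jj'}(u^\circ),S\rangle=S_{jj'}.$$
Define $M(\nu)\in\mathrm{Sym}(a)$ by $M(\nu)_{jj'}=n\int1_{\{\theta=n\}}\varphi_{jj'}(x)\,d\nu$. For every sequence $\boldsymbol\gamma$ with entries at least $1/(2k)$, Lemma 2(a) now gives
$$|M(\nu_{t+2})-M(\nu_{t+1})-S(\gamma_t)|\le\omega_t|d_t|^2+C\beta^t. \tag{7}$$
Here $d_t=d(\gamma_t)$ and $\omega_t=\omega(\|\nu_{t+1}-\nu^\circ\|_*+|d_t|)$, for a fixed nondecreasing function $\omega$ with $\omega(0+)=0$.

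For parameters $\tau,\kappa\in(0,1)$, let $g(\nu)$ be the matrix whose last row is uniform and for which
$$d(g(\nu))=\kappa\Big(\tau\xi^\circ+H\big(M(\nu)-M(\nu^\circ)\big)\Big). \tag{8}$$
Put $\varepsilon=\kappa^2$. For small $\kappa$, this is a smooth signal kernel, affine in $\nu$, and its $\varepsilon$-perturbations have entries at least $1/(2k)$.

**Its equilibria.** Take any equilibrium of any $\varepsilon$-perturbation. By (4), the perturbation contributes at most $C\kappa^2(|d_t|^2+r^t)$ to $d_{t+2}-d_{t+1}$. Put $X_t=\kappa d_t$ and $\rho=\kappa^2\tau$. Then (6)–(8) yield
$$|X_{t+2}-X_{t+1}-Q(X_t)|\le C(\omega_t+\kappa)|X_t|^2+C\kappa^2r^t, \tag{9}$$
with $C$ independent of $\tau$, $\kappa$ and the equilibrium.

We apply Lemma 3 from a time $t_0\ge1$ onward. If $\sum_{j=t_0}^t|X_j|^2\le5\rho/\eta$, then $\sum_{j=t_0}^t|d_j|^2\le5\tau/\eta$. By (4), this implies
$$\|\nu_{t+1}-\nu^\circ\|_*+|d_t|\le\|\nu_{t_0+1}-\nu^\circ\|_*+C(\tau+\beta^{t_0}+\kappa). \tag{10}$$
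Every $\gamma_t$ is within $C\kappa$ of the uniform matrix. So, for fixed $t_0$, Lemma 1 shows that $\nu_{t_0},\nu_{t_0+1}\to\nu^\circ$ as $\kappa\to0$, uniformly over perturbations and equilibria.

Choose $\tau$ small, then $t_0$ large, and then $\kappa$ small. In this order we can ensure that:

- $C(\omega_t+\kappa)\le\delta$ in (9) whenever (10) holds;
- $Cr^{t_0}\le\delta\tau$ and $\rho\le\delta$;
- $|X_t-\rho\xi^\circ|\le\delta\rho$ for $t=t_0,t_0+1$, by (8).

Lemma 3 applies to $(X_{t_0+t})_{t\ge0}$ and gives $|d_t|\asymp1/t$. ∎

## 6 Proof of Theorem 3

It suffices to construct a $C\varepsilon$-perturbation for each small $\varepsilon$, with $C$ independent of $\varepsilon$. Choose $c_0$ so that the entries of $g$ are at least $2c_0$, and let $\boldsymbol\gamma^*$ solve (3).

### 6.1 A Family of Equilibria of Nearby Games

Given $\boldsymbol\gamma$, let $\boldsymbol\gamma^{(t)}$ agree with it before time $t$ and have uniform rows from time $t$ on. Put
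$$\hat\nu_t=\nu_t(\boldsymbol\gamma^{(t)}),\qquad P_t=L(\hat\nu_t)-r^t .$$
These depend only on $\gamma_0,\dots,\gamma_{t-1}$. By Lemma 1(b),
$$\|\hat\nu_t-\nu_t(\boldsymbol\gamma)\|_*\le C\beta^{t/2}. \tag{11}$$
By (4), (11) and $r>\sqrt\beta$, the sequence $(P_t)_{t\ge T_1}$ is increasing for some $T_1$ independent of $\boldsymbol\gamma$ and $\varepsilon$. We use $P_t$ as a clock that can be read, up to a small error, from the state of the population.

Let $\mathsf W$ be the open ball of radius $\varepsilon$ about zero in the space of $n\times k$ matrices with zero row sums. Fix a large $T_0\ge T_1$. A *control* is a sequence $(w_t)_{t>T_0}$ in $\mathsf W$. It determines $\boldsymbol\gamma$ as follows. For $t\le T_0$, put $\gamma_t=\gamma_t^*$ and $\zeta_t=0$. For $t>T_0$, put
$$\zeta_t=\zeta_{t-1}+(P_t-P_{t-1})w_t,\qquad\gamma_t=g(\hat\nu_t)+\zeta_t. \tag{12}$$
By induction, $|\zeta_t|\le2\varepsilon$ and all entries of $\gamma_t$ are at least $c_0$.

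**Lemma 4.** *If $T_0$ is large enough, every control yields an equilibrium of some $C\varepsilon$-perturbation of $g$.*

*Proof.* Write $\nu_t=\nu_t(\boldsymbol\gamma)$ and $f_t=\gamma_t-g(\nu_t)$. A smooth kernel is Lipschitz for $\|\cdot\|_*$. By Lemma 1(b) and (11),
$$|f_t-\zeta_t|\le C\beta^{\max(t,T_0)/2}\le\varepsilon r^t$$
for all $t$, once $T_0$ is large.

Let $t<s$. If $t\ge T_1$, then
$$|\zeta_s-\zeta_t|\le\varepsilon(P_s-P_t)\le C\varepsilon\big(\|\nu_s-\nu_t\|_*+r^t\big).$$
If $t<T_1$, then $|\zeta_s-\zeta_t|\le2\varepsilon\le C\varepsilon r^t$. Since $r^t\le(r^t-r^s)/(1-r)$, the map $(r^t,\nu_t)\mapsto f_t$ is $C\varepsilon$-Lipschitz and bounded by $C\varepsilon$.

A real Lipschitz function on a subset of a metric space extends with the same Lipschitz constant and the same bound [12]. Apply this to the coordinates of $f_t$ in a basis of the matrices with zero row sums. We obtain a $C\varepsilon$-perturbation $g+f$ for which $\boldsymbol\gamma$ solves (3). ∎

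### 6.2 Selection of a Partition

A *cylinder* is the set of controls that have prescribed values up to some time and take all later values in a given open ball $\mathsf B\subset\mathsf W$. Call types $i,j$ *tied* on a cylinder if $I_{ij}$ is bounded on it. This is an equivalence relation.

Choose a cylinder $\mathcal C$ with the largest number of tied pairs, and let $n_1,\dots,n_q$ be the sizes of its classes. Every cylinder contained in $\mathcal C$ has the same classes.

Call a control in $\mathcal C$ *good* if $I_{ij}=\infty$ for all untied pairs. Every cylinder contained in $\mathcal C$ has a good control. Indeed, for any untied pair, we can prescribe finitely many further values so that a partial sum of $I_{ij}$ exceeds any given level. It remains to cycle through the untied pairs with increasing levels.

The confounded classes of a good control are the classes of $\mathcal C$. By Lemma 4, it is therefore enough to prove (1) for these classes.

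Choose a reference type in each class. Let $\Delta\gamma$ list the differences between the other rows of $\gamma$ and their reference rows. The linear map $\Delta$ sends the matrices with zero row sums onto a space $\mathsf V$. From now on, $S(\gamma)$ denotes the list of the information matrices of all classes, an element of $\mathsf S=\bigoplus_l\mathrm{Sym}(n_l-1)$. We have
$$\dim\mathsf V=(k-1)\sum_l(n_l-1),\qquad\dim\mathsf S=\tfrac12\sum_ln_l(n_l-1).$$
Suppose that (1) fails. Then $\dim\mathsf S<\dim\mathsf V$, and we will derive a contradiction.

Let $\mathsf B$ be the ball of $\mathcal C$ and $\bar w$ its center. Put
$$\Psi(\nu)=\Delta\big(g(\nu)+L(\nu)\bar w\big),\qquad \bar J=\sup_{\mathcal C}\sum_t|\Delta\gamma_t|^2<\infty .$$
Given $\delta>0$, take a control in $\mathcal C$ whose sum exceeds $\bar J-\delta$, and prescribe its values up to a time $T$. For all large $T$, every control in the resulting cylinder $\mathcal C'\subset\mathcal C$, with the same ball $\mathsf B$, satisfies
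$$J:=\sum_{t\ge T-1}|\Delta\gamma_t|^2\le\delta .$$
Write $\nu_\infty=\lim_t\nu_t(\boldsymbol\gamma)$, which exists by Lemma 1(a).

**Lemma 5.** *There are a measure $\bar\nu$ and a linear map $\bar H:\mathsf S\to\mathsf V$, depending only on $\mathcal C'$, such that every good control in $\mathcal C'$ satisfies*
$$\operatorname{dist}\big(\Psi(\nu_\infty)-\Psi(\bar\nu),\ \operatorname{Im}\bar H\big)\le\omega(\delta)J+C\beta^{T/2}, \tag{13}$$
$$L(\nu_\infty)-P_T\ge cJ+r^T-C\beta^{T/2}. \tag{14}$$
*The constants $c,C$ and the function $\omega$, with $\omega(0+)=0$, are independent of $\delta$ and $T$.*

*Proof.* Let $\hat K$ be the vector $K_{T-1}$ under the optimal policy for $\boldsymbol\gamma^{(T)}$. It is the same function of the signals for all controls in $\mathcal C'$. For $t\ge T-1$, let $\bar p_t$ be $p_t\star\hat K$ conditioned on the class of $\theta$, and let $\bar\nu_t$ be the law of $(\theta,\bar p_t)$. Put $\bar\nu=\bar\nu_{T-1}$.

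For a good control, $p_\infty$ is supported on the class of $\theta$. Hence $\bar p_\infty=p_\infty\star\hat K$, and Lemma 1 gives
$$\|\bar\nu_\infty-\nu_\infty\|_*\le C\beta^{T/2}. \tag{15}$$

The process $\bar p_t$ follows Bayes' rule exactly within each class. By Lemma 2(a), $\|\bar\nu_t-\bar\nu\|_*\le CJ$ for $T-1\le t\le\infty$. Let $\varphi=\Psi'(\bar\nu)$, the derivative in the sense of Definition 2. For $S\in\mathsf S$, define
$$\bar H(S)=\int\big\langle\mathcal G_\theta[\varphi(\theta,\cdot)](p),\,S^{\theta}\big\rangle\,\bar\nu(d\theta,dp),$$
where $S^\theta$ is the component belonging to the class of $\theta$. Smoothness, followed by summation of Lemma 2(a) over $t$, gives
$$\Psi(\bar\nu_\infty)-\Psi(\bar\nu)=\int\varphi\,d(\bar\nu_\infty-\bar\nu)+o(J)=\bar H\Big(\sum_{t\ge T-1}S(\gamma_t)\Big)+o(J).$$
The remainders are uniform, because $\Psi'$ is uniformly continuous and has compact range in $C^2$. With (15), this proves (13).

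For (14), take $i,i'$ in the same class. Under type $i$, the log-likelihood ratio of $y(1),\dots,y(t)$ between $i$ and any type of this class has mean and variance $O(\bar J)$. Thus there is a set of histories of probability at least $1/2$ under type $i$ on which all these log-ratios are bounded by a constant independent of $t$.

On this set, $\bar p_t(i)$ and $\bar p_t(i')$ are bounded below, and each history has comparable probabilities under $i$ and $i'$. Also, $\bar p_t$ is the same function of the history under both types. Apply Lemma 2(b) together with
$$|\gamma_t(\cdot|i)-\bar\gamma|^2+|\gamma_t(\cdot|i')-\bar\gamma|^2\ge\tfrac12|\gamma_t(\cdot|i)-\gamma_t(\cdot|i')|^2 .$$
All other types and histories contribute nonnegative amounts. Maximizing over the pair $i,i'$, we get
$$L(\bar\nu_{t+1})-L(\bar\nu_t)\ge c|\Delta\gamma_t|^2 .$$
Conditioning on the true class can only increase the weight of the true type, so $L(\bar\nu)\ge L(\hat\nu_T)-C\beta^T$ by Lemma 1(a). Summing over $t$ and using (15) proves (14). ∎

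### 6.3 The Contradiction

Since $\dim\mathsf S<\dim\mathsf V$, there is a unit vector $v\in\mathsf V$ orthogonal to $\operatorname{Im}\bar H$. Since $\Delta$ is onto, there are open balls $\mathsf B^\pm\subset\mathsf B$ on which
$$\pm\langle v,\Delta(w-\bar w)\rangle\ge c_1,$$
with $c_1>0$ independent of $v$, $\delta$ and $T$. Choose good controls $w^\pm\in\mathcal C'$ with values in $\mathsf B^\pm$ after time $T$.

For both controls, $\Delta\gamma_t\to0$ and $P_t\to L(\nu_\infty)$. Passing to the limit in (12) gives
$$0=\Psi(\nu^\pm_\infty)+\Delta(\zeta_T-P_T\bar w)+\sum_{t>T}(P^\pm_t-P^\pm_{t-1})\,\Delta(w_t^\pm-\bar w).$$
Subtract the two identities and take the inner product with $v$. This yields
$$\langle v,\Psi(\nu_\infty^-)-\Psi(\nu_\infty^+)\rangle\ge c_1\big(L(\nu^+_\infty)-P_T+L(\nu^-_\infty)-P_T\big).$$
By (13) and (14),
$$c_1\big(c(J^++J^-)+2r^T\big)\le\omega(\delta)(J^++J^-)+C\beta^{T/2}. \tag{16}$$
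This is impossible when $\delta$ is small and $T$ is large, since $r>\sqrt\beta$. Hence (1) holds.

### 6.4 The Risk-Neutral Case

If $\lambda=0$, then $\nu_t$ depends only on $\gamma_0,\dots,\gamma_{t-2}$, and $\nu_0=\nu_1$. Take $\hat\nu_t=\nu_t$ and $P_t=L(\nu_t)$. Call a matrix *informative* if its rows are not all equal. By Lemma 2(b), $P_{t+2}>P_{t+1}$ whenever $\gamma_t$ is informative.

Choose $\zeta_0=\zeta_1\in\mathsf W$ so that $\gamma_0=\gamma_1=g(\nu_0)+\zeta_0$ is informative, and use (12) for $t\ge2$. Admit only those controls for which every $\gamma_t$ is informative. At each step this excludes a proper affine subspace of values of $w_t$. So every admissible initial segment has admissible continuations in any open ball.

Now $|\zeta_t|\le2\varepsilon$, and $\zeta_t$ is an $\varepsilon$-Lipschitz function of $L(\nu_t)$. Thus Lemma 4 holds with a perturbation independent of $z$. Sections 6.2 and 6.3 apply to cylinders of admissible controls, with the terms $r^T$ and $\beta^{T/2}$ absent. Inequality (16) then forces $J^+=J^-=0$. This contradicts
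$$\Delta\gamma^+_{T+1}-\Delta\gamma^-_{T+1}=(P_{T+1}-P_T)\,\Delta(w^+_{T+1}-w^-_{T+1})\ne0 .$$
The proof of Theorem 3 is complete. ∎

## 7 Two Examples

Let $n=k=2$. Then $d_t$ is a scalar signal bias, and we can take $Q(d)=-\eta d^2$. Kernel (8) reduces the bias as the forecasts spread out. To leading order,
$$d_{t+2}=d_{t+1}-\kappa\eta d_t^2 .$$
Each signal weakens later signals by an amount proportional to the information it carries. The bias approaches zero at rate $1/t$, so its squares are summable.

Now let $k=3$. With two or three types, every smooth game can be perturbed to have a revealing equilibrium. With four types, an uninformative signal requires six equations. Theorem 2 provides a game in which every equilibrium satisfies all six in the limit, even after a small perturbation.

The one-sided approach of the first example has no stable counterpart here. Suppose that $k\ge3$, that $Q(d)=H(dd^\top)$ satisfies Proposition 2(a), and that $F(\xi)=0$. Take a skew-symmetric $b\times b$ matrix $A$ with $\xi A\ne0$. Then $\xi A$ is orthogonal to $\xi$ and $DQ(\xi)(\xi A)=0$. The linearization of $F$ at $\xi$ is $DQ(\xi)+\eta|\xi|^2I$ acting modulo $\xi$, so it has the positive eigenvalue $\eta|\xi|^2$. Every fixed direction of approach is therefore unstable. This is why the construction in the Appendix uses rotations.

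## 8 Conclusion

For mean-field forecasting games with constant hidden types, we have shown that equilibrium feedback can robustly prevent learning exactly when $n\ge2k-2$, with robustness understood as in Definition 3. For risk-averse agents with well-separated baseline costs, the same threshold decides whether risk sensitivity can robustly persist under discounting. We have not treated types that change over time or signals that depend on an agent's own action. We also leave open how long the confounding lasts in a finite population.

## 9 Appendix

### 9.1 Proof of Proposition 2

Split $d\in\mathbb R^{a\times b}$ into row blocks $U$, $W$, $Z$, with $b$, $b-1$ and $a-2b+1$ rows respectively. Empty blocks are omitted. Put $\ell(d)=\operatorname{tr}U/b$.

The matrix $dd^\top$ does not reveal the orientation of $U$. We make this orientation control the growth rates of $b(b-1)/2$ oscillators stored in $W$, whose amplitudes can be read from $WW^\top$.

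**Step 1: the oscillators.** Let $\alpha=(i,j)$ range over the pairs $1\le i<j\le b$. In terms of the matrix units $E_{ij}$ of $\mathbb R^{(b-1)\times b}$, put
$$V_\alpha=E_{j-1,i},\qquad V'_\alpha=\begin{cases}E_{ij}+E_{j-1,j},&i<j-1,\\ E_{j-1,j},&i=j-1.\end{cases}$$
These matrices form a basis. The coordinates of $W=\sum_\alpha(w_\alpha V_\alpha+w'_\alpha V'_\alpha)$ are
$$w_\alpha(W)=W_{j-1,i},\qquad w'_\alpha(W)=\begin{cases}W_{ij},&i<j-1,\\ W_{j-1,j}-\sum_{i'<j-1}W_{i'j},&i=j-1.\end{cases}$$
Choose distinct positive integers $\omega_\alpha$, and define a linear operator $\Omega$ by
$$\Omega V_\alpha=\omega_\alpha V'_\alpha,\qquad\Omega V'_\alpha=-\omega_\alpha V_\alpha .$$
The flow $e^{s\Omega}$ is $2\pi$-periodic and preserves each $A_\alpha=w_\alpha^2+(w'_\alpha)^2$.

Along this flow, the mean of $WW^\top$ is $\sum_\alpha A_\alpha G_\alpha$, where
$$G_\alpha=\tfrac12\big(V_\alpha V_\alpha^\top+V'_\alpha V_\alpha'^\top\big)=\begin{cases}\frac12e_{j-1}e_{j-1}^\top+\frac12(e_i+e_{j-1})(e_i+e_{j-1})^\top,&i<j-1,\\ e_{j-1}e_{j-1}^\top,&i=j-1.\end{cases}$$
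The $G_\alpha$ form a basis of $\mathrm{Sym}(b-1)$. Let $N_\alpha$ be the dual basis. Then $N_\alpha(WW^\top)$ has mean $A_\alpha$.

For a $b\times b$ matrix $B$, the derivative of $A_\alpha$ in the direction $\Omega(WB)$ is
$$2\omega_\alpha\big(w'_\alpha(W)\,w_\alpha(WB)-w_\alpha(W)\,w'_\alpha(WB)\big).$$
Its mean along the flow is $q_\alpha A_\alpha$, where
$$q_\alpha=\omega_\alpha\big(w_\alpha(V'_\alpha B)-w'_\alpha(V_\alpha B)\big)=\begin{cases}\omega_\alpha B_{ji},&i<j-1,\\ \omega_\alpha(B_{ji}-B_{ij}),&i=j-1.\end{cases}$$
Put $s_\alpha=(B_{ij}+B_{ji})/2$. The numbers $q_\alpha$, $s_\alpha$ and the diagonal of $B$ are linear coordinates for $B$.

**Step 2: the feedback.** Let $\Lambda$ be large. On $\{\ell=1\}$, write $U^\top=I+B/\Lambda$ with $\operatorname{tr}B=0$. The quantities
$$\chi=\tfrac1b\operatorname{tr}(UU^\top),\qquad\sigma=\tfrac\Lambda2(UU^\top-\chi I)$$
are linear in $dd^\top$, and $\operatorname{tr}\sigma=0$. For bounded $B$,
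$$\chi=1+O(\Lambda^{-2}),\qquad\sigma=\tfrac12(B+B^\top)+O(\Lambda^{-1}).$$
Consider the system
$$\begin{aligned}
\dot W&=\Lambda\,\Omega(WU^\top)=\Lambda\Omega W+\Omega(WB),\\
\dot q_\alpha&=-3\big(N_\alpha(WW^\top)-\chi\big)+8\sigma_{ij},\\
\dot s_\alpha&=\big(N_\alpha(WW^\top)-\chi\big)-3\sigma_{ij},\\
\dot B_{ii}&=-\sigma_{ii},\qquad\dot Z=-ZU^\top .
\end{aligned} \tag{17}$$
Every right side is linear in $dd^\top$, and $\dot U=\dot B^\top/\Lambda$ has trace zero. So (17) has the form $\dot d=H_0(dd^\top)$, with $H_0$ linear and $\ell\circ H_0=0$.

**Step 3: averaging.** We use the first-order averaging theorem [19, Chapter 2] in the following form. Let $G(s,\xi)$ be smooth and $2\pi$-periodic in $s$, with mean $\bar G(\xi)$. Consider $\dot\xi=G(\Lambda t,\xi)+O(\Lambda^{-1})$, with a locally uniform error term. As $\Lambda\to\infty$, its solutions converge to those of $\dot\xi=\bar G(\xi)$. The convergence is uniform on $[0,T_*]$ and over any compact set of initial points whose averaged solutions exist on that interval.

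The substitution $W=e^{\Lambda t\Omega}\tilde W$ puts (17) in this form and does not change the $A_\alpha$. With $x_\alpha=\log A_\alpha$, Step 1 shows that the averaged system satisfies
$$\dot x_\alpha=q_\alpha,\qquad\dot q_\alpha=-3(e^{x_\alpha}-1)+8s_\alpha,\qquad\dot s_\alpha=(e^{x_\alpha}-1)-3s_\alpha,$$
together with $\dot B_{ii}=-B_{ii}$ and $\dot Z=-Z$. The linearization of each three-dimensional block at zero has characteristic polynomial
$$(\mu^2+3)(\mu+3)-8=(\mu+1)^3 .$$
Thus the origin in the variables $(x,B,Z)$ is locally exponentially stable. Choose a small closed ball about the origin and a time $T_*$ at which the averaged flow maps this ball into the ball of half its radius.

Let $\mathsf D$ be the set of points of $\{\ell=1\}$ for which $(x,B,Z)$ lies in the ball. It is compact. Fix $\Lambda$ so large that the time-$T_*$ flow of (17) maps $\mathsf D$ into its interior.

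**Step 4: contraction of the scale.** Choose $\bar d$ with $\ell(\bar d)=1$, and put
$$H(S)=H_0(S)-\eta(\operatorname{tr}S)\,\bar d .$$
Then (a) holds, and $F(\xi)=H_0(\xi\xi^\top)+\eta|\xi|^2(\xi-\bar d)$. By continuous dependence on $\eta$, property (b) holds for small $\eta>0$. ∎

### 9.2 Proof of Lemma 3

Let $\mathsf D'$ be a compact neighborhood, in $\{\ell=1\}$, of all orbit segments of $F$ of duration $T_*$ that start in $\mathsf D$. Write $\ell_t=\ell(X_t)$ and $\xi_t=X_t/\ell_t$. Constants below do not depend on $\delta$ or $\rho$.

For small $\delta$, we prove by induction on $t\ge1$ that
$$\begin{gathered}0<\ell_j\le2\rho,\quad\xi_j\in\mathsf D'\quad(j\le t),\qquad\sum_{j\le t}|X_j|^2\le5\rho/\eta,\\ |X_j-X_{j-1}|\le\sqrt\delta\,\ell_{j-1}\quad(1\le j\le t).\end{gathered} \tag{18}$$
This holds for $t=1$, and $\xi_1\in\mathsf D$.

Assume (18) at time $t$. For $j\le t$ we then have $|X_j|\asymp\ell_j$ and
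$$\ell_j\ge(1-C\sqrt\delta)^j\ell_0\ge\tfrac12\rho r^{j/3}. \tag{19}$$
By (5),
$$|X_{t+1}-X_t|\le C\ell_{t-1}^2+\delta\rho r^{t-1}\le C\delta\ell_t\le\sqrt\delta\,\ell_t .$$
In particular, $\ell_{t+1}>0$. Applying $\ell$ to the increments in (5), summing, and using Proposition 2(a), we obtain
$$\ell_{t+1}+\frac\eta2\sum_{j<t}|X_j|^2\le\ell_1+C\delta\rho\le2\rho .$$
Hence $\ell_{t+1}\le2\rho$ and $\sum_{j\le t+1}|X_j|^2\le4\rho/\eta+C\rho^2\le5\rho/\eta$.

It remains to locate $\xi_{t+1}$. For $1\le j\le t$, we have $|Q(X_{j-1})-Q(X_j)|\le C\sqrt\delta\,\ell_j^2$. So (5) and (19) give
$$\xi_{j+1}=\xi_j+\ell_jF(\xi_j)+O\big(\sqrt\delta\,(\ell_j+r^{2j/3})\big).$$
This is a perturbed Euler scheme for $F$ with step sizes $\ell_j\le2\delta$. Divide the steps into consecutive groups, ending each group as soon as its step sizes sum to at least $T_*$. The errors in one group add up to $O(\sqrt\delta)$.

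By the discrete Gronwall inequality, a group that starts in $\mathsf D$ stays within $O(\sqrt\delta)$ of the corresponding orbit segment. For small $\delta$ it therefore remains in $\mathsf D'$. If the group is complete, it ends in $\mathsf D$ by Proposition 2(b). Thus every group starts in $\mathsf D$, and $\xi_{t+1}\in\mathsf D'$. This closes the induction.

Finally, (18) implies $\ell_t\to0$, and (19) implies $r^t=o(\ell_t^2)$. By (5) and Proposition 2(a), $\ell_t-\ell_{t+1}\asymp\ell_t^2$ for large $t$. Hence $1/\ell_{t+1}-1/\ell_t\asymp1$, and $|X_t|\asymp\ell_t\asymp1/t$. ∎
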